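# Smoothness and Convexity in One Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A superreflexive Banach space has a $q$-uniformly convex renorming and a $p$-uniformly smooth renorming. A long-standing problem, arising from Pisier's 1975 theorem, asks whether one norm can have both properties with the same exponents. We show that it can. More generally, the modulus of convexity of one equivalent norm and the modulus of smoothness of another are attained, up to explicit constants, by a single norm. This norm can be taken arbitrarily close to the original one and invariant under all of its isometries. A smoothing step and an explicit construction for power types adapt the inf-convolution technique that Chu, Minami and Fukumizu used to impose several regularity conditions on a GAN discriminator at once.

## 1 Introduction: reconciling convexity with smoothness

Uniform convexity bounds the curvature of a unit ball from below, and uniform smoothness bounds it from above. A norm is *$q$-uniformly convex* if its modulus of convexity is at least $c\varepsilon^q$. It is *$p$-uniformly smooth* if its modulus of smoothness is at most $C\tau^p$. Taken separately, both properties are well understood.

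**Proposition 1** (Pisier, 1975). *Every superreflexive space has an equivalent $q$-uniformly convex norm for some $q<\infty$, and an equivalent $p$-uniformly smooth norm for some $p>1$.*

These are two different norms, and the obvious ways of merging them fail. Their sum keeps the convexity but can lose the smoothness. Their inf-convolution keeps the smoothness but can lose the convexity. The averaging method of Asplund (1967) retains both properties, but with worse moduli. Two questions result:

- **Q1.** If a space has a $q$-uniformly convex renorming and a $p$-uniformly smooth renorming, does it have one renorming with both properties?
- **Q2.** Does this hold for arbitrary moduli, and can the symmetries of the space be kept?

Q1 is recorded as open by Pisier (2016, Chapter 10); see also Deville, Godefroy and Zizler (1993, Chapter IV) and Guirao, Montesinos and Zizler (2016).

Our approach has a parallel in generative adversarial networks. Chu, Minami and Fukumizu (2020) needed a discriminator that satisfies three regularity conditions together. They attached to each condition a regularizer on the space of signed measures and combined the regularizers by inf-convolution, under which convex conjugates add. Propositions 6 and 9 likewise combine regularity properties by inf-convolution, and the unknown norm is analogous to such a discriminator. The difficulty here is that our conditions oppose each other, so the combined regularizer might take the value $-\infty$. Ruling this out is the main step.

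The paper makes three contributions.

1. We answer Q1 and Q2 affirmatively, with constants that depend neither on the dimension nor on the moduli (Theorem 1).
2. We prove a sandwich theorem that places the second differences of one function between two prescribed bounds (Theorem 2).
3. For $p<q$ we give a second, constructive answer to Q1 by iterated inf-convolution (Proposition 9).

### 1.1 Related work

**Simultaneous renorming.** The closest earlier result is Asplund's theorem. Fabian, Zajíček and Zizler (1982) gave a Baire category approach. Bader, Furman, Gelander and Monod (2007) obtained uniformly convex and uniformly smooth norms invariant under a bounded group. These results do not preserve both moduli.

Simultaneous power estimates are classical for lattices under convexity and concavity assumptions (Figiel, 1976; Lindenstrauss and Tzafriri, 1979, §1.f). For $p=q=2$, Q1 follows from Kwapień (1972), but the resulting Hilbert norm need not keep the isometries. We know of no earlier general solution. This account rests on the published sources cited, and does not survey the most recent preprints on renorming.

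**Tools.** Inf-convolution is a standard smoothing device (Lasry and Lions, 1986). Passing from convex functions to norms through level sets is also standard (see Borwein, Guirao, Hájek and Vanderwerff, 2009). Ball (1992) turned the dual of a Lipschitz extension problem into a statement about Markov chains. Splitting a stationary chain into a forward and a backward martingale goes back to Lyons and Zheng (1988), and Naor, Peres, Schramm and Sheffield (2006) used it in smooth Banach spaces. Counting martingale jumps by stopping times is familiar from variation inequalities (Pisier and Xu, 1988).

### 1.2 Notation

Let $(X,\|\cdot\|)$ be a real Banach space of dimension at least two. Let $B$ be its closed unit ball and $G$ its group of surjective linear isometries. Since $-I\in G$, every $G$-invariant function is even.

For a norm $N$, put
$$\delta_N(\varepsilon)=\inf\{1-N(\tfrac{u+v}2): N(u),N(v)\le1,\ N(u-v)\ge\varepsilon\},$$
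$$\rho_N(\tau)=\sup\{\tfrac12N(x+\tau y)+\tfrac12N(x-\tau y)-1: N(x)=N(y)=1\}.$$
Both are nondecreasing, and $\rho_N$ is convex with $\rho_N(0)=0$. Hilbert space has the best moduli, that is, $\delta_N(\varepsilon)\le1-\sqrt{1-\varepsilon^2/4}$ and $\rho_N(\tau)\ge\sqrt{1+\tau^2}-1$ (Lindenstrauss and Tzafriri, 1979, §1.e). With the triangle inequality, this gives
$$\delta_N(\varepsilon)\le\varepsilon^2/4,\qquad \tfrac13\min(\tau,\tau^2)\le\rho_N(\tau)\le\tau. \tag{1}$$

Throughout, $N_c$ and $N_s$ are norms with
$$\|\cdot\|\le N_c\le K\|\cdot\|,\qquad \|\cdot\|\le N_s\le K\|\cdot\|,$$
and we abbreviate $\delta=\delta_{N_c}$ and $\rho=\rho_{N_s}$. Any two equivalent norms can be rescaled into this position.

The second difference and the inf-convolution are
$$\Delta f(x,y)=\tfrac12f(x+y)+\tfrac12f(x-y)-f(x),\qquad (f\oplus g)(x)=\inf_z\{f(x-z)+g(z)\}.$$
A pair $(x,y)$ is *admissible* if $x\pm y\in B$, which implies $x,y\in B$. The symbol $\chi\{A\}$ equals $0$ when $A$ holds and $+\infty$ otherwise.

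## 2 Simultaneous renorming

The main theorem answers both questions.

**Theorem 1** (Two moduli in one norm). *For every $\eta\in(0,\frac18]$ there is a norm $N$ on $X$ such that:*

- **(N1)** $\displaystyle\delta_N(\varepsilon)\ge\frac{\eta}{432K}\,\delta\Big(\frac{\varepsilon}{120K}\Big)$ *for $0<\varepsilon\le2$;*
- **(N2)** $\displaystyle\rho_N(\tau)\le24\eta\,\rho\Big(\frac{16K\tau}{\eta}\Big)$ *for $\tau>0$;*
- **(N3)** *$N$ is $G$-invariant, and $(1-2\eta)N\le\|\cdot\|\le(1+2\eta)N$.*

The theorem also covers complex spaces. There $G$ contains the unimodular scalars, so $N$ is a complex norm.

**Corollary 1.** *Suppose $X$ has a $q$-uniformly convex renorming and a $p$-uniformly smooth renorming. Then the norms with both properties are dense among the equivalent norms. Moreover, every bounded group of automorphisms of $X$ preserves such a norm.*

The invariance has content even in Hilbert space. A bounded group need not preserve any equivalent inner product; Ferenczi and Rosendal (2017) study the invariant norms of such groups.

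**Corollary 2.** *Every bounded group $\Gamma$ of automorphisms of a real Hilbert space preserves an equivalent norm that is both $2$-uniformly convex and $2$-uniformly smooth. Consequently there is a homogeneous bi-Lipschitz bijection $\Psi$ of the space with $\Psi(Ux)=(U^*)^{-1}\Psi(x)$ for all $U\in\Gamma$.*

To prove Theorem 1, we replace the conditions on a norm by linear inequalities on a function.

**Proposition 2** (From functions to norms). *Let $0<\eta\le\frac18$, and let $\alpha,\beta:[0,1]\to[0,\infty)$ be nondecreasing. Let $F:B\to\mathbb R$ be even and satisfy:*

- **(F1)** *$\Delta F(x,y)\ge\alpha(\|y\|)$ for all admissible $(x,y)$;*
- **(F2)** *$\Delta F(x,y)\le\beta(\|y\|)$ for all admissible $(x,y)$;*
- **(F3)** *$|F(x)-\|x\||\le\eta$ on $B$.*

*Let $N$ be half the gauge of $\{F\le\frac12\}$. Then $N$ is a norm with $(1-2\eta)N\le\|\cdot\|\le(1+2\eta)N$, and*
$$\delta_N(\varepsilon)\ge\tfrac14\alpha(\varepsilon/8)\quad(0<\varepsilon\le2),\qquad \rho_N(\tau)\le6\beta(8\tau)\quad(0<\tau\le\tfrac1{100}).$$

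Sections 3–6 construct such an $F$. All proofs are in the appendices.

## 3 Enforcing both bounds with inf-convolutions

Fix $G$-invariant functions $a,b:B\to[0,\infty)$ with $a(0)=b(0)=0$. The next theorem says that if one function witnesses the lower bound $a$ and another witnesses the upper bound $b$, then a single function satisfies both.

**Theorem 2** (Sandwich for second differences). *Assume:*

- **(W1)** *there is $g:5B\to[0,1]$ with $\Delta g(x,y)\ge a(y)$ for $x\in4B$ and $y\in B$;*
- **(W2)** *there is $h:X\to[0,\infty)$ with $h(0)=0$, with $h(x)\ge1$ for $\|x\|\ge1$, and with $\Delta h(x,y)\le b(y)$ for $x,y\in B$.*

*Then there is a $G$-invariant $f:B\to\mathbb R$ such that $0\le f\le b$ and*
$$a(y)\le\Delta f(x,y)\le b(y)\qquad\text{for all admissible }(x,y). \tag{2}$$

The witnesses $g$ and $h$ need not be invariant.

In a form resembling that of Chu et al. (2020), we express each requirement on $f$ as the conjugate of a regularizer on signed measures. We use finitely supported measures on $B$ and write $[x]$ for the unit mass at $x$. For an admissible pair, put
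$$\xi_{x,y}=\tfrac12[x+y]+\tfrac12[x-y]-[x],\qquad\text{so that}\qquad\int f\,d\xi_{x,y}=\Delta f(x,y).$$

*Table 1: Regularizers and their conjugates. Sums are finite and coefficients are nonnegative.*

| Purpose | $R(\xi)$ | $R^\star(f)$ |
|---|---|---|
| convexity | $R_1=\inf\{-\sum\lambda_ia(y_i):\xi=-\sum\lambda_i\xi_{x_i,y_i}\}$ | $\chi\{\Delta f\ge a\}$ |
| smoothness | $R_2=\inf\{\sum\kappa_ib(y_i):\xi=\sum\kappa_i\xi_{x_i,y_i}\}$ | $\chi\{\Delta f\le b\}$ |
| symmetry | $R_3=\chi\{\xi\text{ has mass }0\text{ on each }G\text{-orbit}\}$ | $\chi\{f\text{ is }G\text{-invariant}\}$ |

The conjugate of $R_1\oplus R_2\oplus R_3$ is $R_1^\star+R_2^\star+R_3^\star$. It is finite exactly at the invariant solutions of (2).

Call a finite family $(x_i,y_i,\lambda_i,\kappa_i)$ of admissible pairs and nonnegative weights *balanced* if $\sum\lambda_i\xi_{x_i,y_i}$ and $\sum\kappa_i\xi_{x_i,y_i}$ give the same mass to every orbit. Written out, the value of the inf-convolution at the zero measure is
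$$(R_1\oplus R_2\oplus R_3)(0)=\inf_{\text{balanced}}\Big\{\sum\kappa_ib(y_i)-\sum\lambda_ia(y_i)\Big\}. \tag{3}$$
By homogeneity it is either $0$ or $-\infty$.

**Proposition 3.** *If (3) equals $0$, then the conclusion of Theorem 2 holds.*

We will compare both sums in (3) with the number of large oscillations of a random path. For a sequence $M=(M_0,\dots,M_n)$ in $X$, let $J_R(M)$ be the largest $m$ for which there are indices
$$s_1<t_1\le s_2<t_2\le\dots\le s_m<t_m\qquad\text{with}\qquad\|M_{t_j}-M_{s_j}\|\ge R\ \text{ for all }j.$$
This count is unchanged by translations, by isometries, and by reversal of time.

A *symmetric martingale* is an adapted sequence $M$ on a finite filtered probability space whose increments $d_k=M_k-M_{k-1}$ lie in $B$ and have symmetric conditional law given $\mathcal F_{k-1}$.

## 4 Enforcing (F1) with jump counts

The convex norm supplies the first witness.

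**Proposition 4.** *(W1) holds with $a(y)=\frac19\,\delta\big(\|y\|/(15K)\big)$.*

Such a witness forces a martingale with large total $a$-cost to oscillate often.

**Proposition 5.** *Under (W1), every symmetric martingale satisfies*
$$\mathbb E\sum_{k=1}^na(d_k)\le1+\mathbb EJ_4(M).$$

## 5 Enforcing (F2) and (F3) with a smoothed norm

For the second witness, we inf-convolve the given norm with a regularizer built from $N_s$. The result keeps the Lipschitz bound of one factor and the smoothness of the other.

**Proposition 6.** *For every $\eta\in(0,\frac12]$ there is a convex $G$-invariant $H_\eta:X\to[0,\infty)$ such that, for all $x,y\in X$,*
$$\|x\|-\eta\le H_\eta(x)\le\|x\|,\qquad \Delta H_\eta(x,y)\le3\eta\,\rho(2K\|y\|/\eta).$$
*In particular, (W2) holds with $h=2H_{1/2}$ and $b(y)=3\rho(4K\|y\|)$.*

This witness prevents a martingale with small total $b$-cost from oscillating often.

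**Proposition 7.** *Under (W2), every symmetric martingale satisfies*
$$\mathbb EJ_2(M)\le\mathbb E\sum_{k=1}^nb(d_k).$$

## 6 From balanced families to Markov chains

A balanced family defines a circulation on the set of orbits. Mass $\lambda_i$ *splits* from $x_i$ to $x_i\pm y_i$, and mass $\kappa_i$ *merges* from $x_i\pm y_i$ into $x_i$. Following the circulation gives a random path in $B$.

The splitting steps of this path form a martingale in forward time. The merging steps form a martingale in backward time. Because the path stays in $B$, the two martingales cancel up to a bounded error, and their jump counts are comparable.

**Proposition 8.** *Let a balanced family have total weight $W=\sum\lambda_i+\sum\kappa_i>0$. For every $n$ there are symmetric martingales $M,M'$ of length $n$, with increments $d_k,d_k'$, such that*
$$\mathbb E\sum_ka(d_k)=\frac nW\sum_i\lambda_ia(y_i),\qquad \mathbb E\sum_kb(d'_k)=\frac nW\sum_i\kappa_ib(y_i),$$
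*and $\mathbb EJ_4(M)\le\mathbb EJ_2(M')$.*

Under (W1) and (W2), Propositions 5, 7 and 8 give
$$\frac nW\sum\lambda_ia(y_i)\le1+\frac nW\sum\kappa_ib(y_i).$$
Dividing by $n$ and letting $n\to\infty$ shows that (3) equals $0$. By Proposition 3, this proves Theorem 2.

## 7 An explicit construction for power types

The preceding argument uses duality and compactness. When the moduli have different power types, inf-convolution gives a formula.

**Proposition 9.** *Let $1<p\le2\le q<\infty$ with $p<q$. Suppose $N_c$ is $q$-uniformly convex and $N_s$ is $p$-uniformly smooth. For $0<\eta\le\frac18$, put*
$$V=\frac{\eta}{qK^q}N_c^q,\qquad r=2^{-q/(q-p)},\qquad t=\tfrac12r^{p-1},$$
*and define*
$$F_0=H_\eta,\qquad F_{n+1}=H_\eta+t\,\big(V\oplus rF_n(\cdot/r)\big).$$
*Then $F_n$ converges uniformly on $B$, at a geometric rate, to an even function satisfying (F1)–(F3) with $\alpha(s)=cs^q$ and $\beta(s)=Cs^p$ for some $c,C>0$.*

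The Lipschitz bound on $V$ ensures that the inf-convolution only uses values of $F_n$ inside $B$. Rescaling multiplies the smoothness constant of $F_n$ by $r^{1-p}$, but multiplies its convexity constant by the larger factor $r^{1-q}$. The weight $t$ cancels the first factor and leaves enough of the second. With Proposition 2, this answers Q1 for $p<q$ independently of Theorem 2.

## 8 Future work

**Explicit norms.** Proposition 9 degenerates as $p,q\to2$, whereas the constants in Theorem 1 do not. We do not have a formula for the norm in Corollary 2.

**Other kinds of regularity.** The argument needs both requirements to be inequalities for second differences. It does not address higher-order smoothness or asymptotic moduli, where a different dual object would have to replace the circulation.

## Appendix A. Proofs for Section 2

Here and in Appendix E we use the following standard fact (Ball, Carlen and Lieb, 1994). There are constants $c,C>0$ such that, for all $x,y\in X$,
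$$\begin{aligned}\Delta(N^q)(x,y)&\ge cN(y)^q&&\text{if $N$ is $q$-uniformly convex},\\ \Delta(N^p)(x,y)&\le CN(y)^p&&\text{if $N$ is $p$-uniformly smooth}.\end{aligned} \tag{4}$$

**Proof of Proposition 2.** The function $F$ is bounded and midpoint convex, hence convex. Its oscillation on $B$ is at most $\frac54$, so it is $5$-Lipschitz on $\frac34B$.

The set $D=\{F\le\frac12\}$ is closed, convex and symmetric, and $(\frac12-\eta)B\subset D\subset(\frac12+\eta)B$. Its gauge $P=2N$ is therefore a norm, and the stated comparison with $\|\cdot\|$ holds. In particular,
$$\tfrac38P\le\|\cdot\|\le\tfrac58P.$$
By continuity, $F=\frac12$ on $\{P=1\}$. The norms $P$ and $N$ have the same moduli.

*Convexity.* Let $u,v\in D$ with $P(u-v)\ge\varepsilon$. Then $\|(u-v)/2\|\ge\varepsilon/8$. Write $(u+v)/2=\lambda z$ with $P(z)=1$ and $\lambda\in[0,1]$. By (F1),
$$\alpha(\varepsilon/8)\le F(z)-F(\lambda z)\le5\cdot\tfrac58(1-\lambda)\le4(1-\lambda).$$
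This is the bound on $\delta_N$.

*Smoothness.* Suppose $z\in B$ and $\lambda=P(z)\ge1$. Convexity on the segment $[0,z]$ gives
$$F(z)-\tfrac12\ge(\lambda-1)\big(\tfrac12-F(0)\big)\ge\tfrac38(\lambda-1).$$
Hence, for every $z\in B$,
$$P(z)\le1+\tfrac83\big(F(z)-\tfrac12\big)_+. \tag{5}$$

Let $P(x)=P(y)=1$ and $\tau\le\frac1{100}$. Choose a subgradient $x^*$ of $F$ at $x$. It satisfies $\|x^*\|\le5$ and $x^*(x)\ge F(x)-F(0)\ge\frac38$.

Write $\tau y=sx+v$ with $x^*(v)=0$. Then $|s|\le9\tau$ and $\|v\|\le7\tau$. Thus
$$x\pm\tau y=(1\pm s)(x+v_\pm),\qquad v_\pm=\frac{\pm v}{1\pm s},\qquad\|v_\pm\|\le8\tau.$$
The pairs $(x,v_\pm)$ are admissible. Since $x^*(v_\pm)=0$, we have $F(x-v_\pm)\ge F(x)=\frac12$. So (F2) gives $F(x+v_\pm)\le\frac12+2\beta(8\tau)$, and (5) gives $P(x+v_\pm)\le1+6\beta(8\tau)$. Averaging with the weights $(1\pm s)/2$ proves the bound on $\rho_N$. ∎

**Proof of Theorem 1.** Theorem 2, with Propositions 4 and 6, provides a $G$-invariant $f$ such that
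$$\tfrac19\,\delta\big(\|y\|/(15K)\big)\le\Delta f(x,y)\le3\rho(4K\|y\|)$$
on admissible pairs. By (1), $0\le f\le12K$.

Put $F=H_\eta+\eta f/(12K)$. This function is $G$-invariant and satisfies (F1)–(F3) with
$$\alpha(s)=\frac{\eta}{108K}\,\delta\Big(\frac s{15K}\Big),\qquad \beta(s)=4\eta\,\rho\Big(\frac{2Ks}\eta\Big).$$
Proposition 2 gives (N1) and (N3), and gives (N2) for $\tau\le\frac1{100}$.

For larger $\tau$ we have $16K\tau/\eta\ge1$. By (1), the right side of (N2) is then at least $128K\tau\ge\rho_N(\tau)$. ∎

**Proof of Corollary 1.** Theorem 1 applies with any equivalent norm in the role of $\|\cdot\|$, and (N1) and (N2) preserve power types. Letting $\eta\to0$ gives density. Given a bounded group $\Gamma$, apply the theorem to the equivalent $\Gamma$-invariant norm $x\mapsto\sup_{U\in\Gamma}\|Ux\|$. ∎

**Proof of Corollary 2.** Corollary 1 with $p=q=2$ gives the norm $N$. By (4), the function $\frac12N^2$ is strongly convex and has a Lipschitz gradient $\Psi$. The gradient of such a function is a bi-Lipschitz bijection, and here it is homogeneous. Differentiating $N(Ux)^2=N(x)^2$ gives $U^*\Psi(Ux)=\Psi(x)$. ∎

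## Appendix B. Proofs for Section 3

**Proof of Proposition 3.** Let $\mathcal K$ be the set of $G$-invariant functions on $B$ with $0\le f\le b$. It is compact in the product topology, and each inequality in (2) defines a closed subset. So it suffices to satisfy (2) within $\mathcal K$ for finitely many pairs $(x_i,y_i)$.

Enlarge the family by the pairs $(0,z)$, where $z$ runs over the points $x_i$ and $x_i\pm y_i$. For invariant $f$, the conditions
$$a(y_i)\le\Delta f(x_i,y_i)\le b(y_i)$$
for the enlarged family form a finite linear system. Its unknowns are the values of $f$ on finitely many orbits.

Suppose the system has no solution. Farkas' lemma gives $\lambda_i,\kappa_i\ge0$ such that
$$\sum(\lambda_i-\kappa_i)\Delta f(x_i,y_i)=0\ \text{ for all invariant }f,\qquad\sum\lambda_ia(y_i)>\sum\kappa_ib(y_i).$$
Testing the first identity on indicators of orbits shows that this family is balanced. This contradicts the assumption that (3) equals $0$.

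Take a solution, and subtract a constant so that $f(0)=0$. At each point $z$ involved, evenness gives $f(z)=\Delta f(0,z)\in[0,b(z)]$. Setting $f=0$ on all other orbits gives the required element of $\mathcal K$. ∎

## Appendix C. Proofs for Sections 4 and 5

**Proof of Proposition 4.** Choose $z$ with $N_c(z)=10K$, and put
$$g(x)=\frac{N_c(x+z)^2}{(15K)^2}.$$
On $5B$ we have $5K\le N_c(x+z)\le15K$, so $0\le g\le1$.

Fix $x\in4B$ and $y\in B$. Put $u=x+z$, $\ell_\pm=N_c(u\pm y)$ and $m=(\ell_++\ell_-)/2$. Replacing $y$ by $-y$ if necessary, assume $\ell_+\ge\ell_-$. Then
$$\Delta(N_c^2)(u,y)=\tfrac14(\ell_+-\ell_-)^2+\big(m^2-N_c(u)^2\big),$$
and both terms are nonnegative. It suffices to show that one of them is at least $(5K)^2\delta\big(N_c(y)/(15K)\big)$.

If $\ell_+-\ell_-\ge N_c(y)$, the first term is at least $N_c(y)^2/4$, which suffices by (1).

Otherwise, put $u'=(\ell_-/\ell_+)(u+y)$. The points $u'$ and $u-y$ both have $N_c$-norm $\ell_-$. Their $N_c$-distance is at least $2N_c(y)-(\ell_+-\ell_-)\ge N_c(y)$. Therefore
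$$N_c(u)\le N_c\Big(\frac{u'+u-y}2\Big)+\frac{\ell_+-\ell_-}2\le m-\ell_-\,\delta\big(N_c(y)/\ell_-\big).$$
The second term is thus at least $m\ell_-\,\delta(N_c(y)/\ell_-)$. This suffices because $5K\le\ell_-\le m\le15K$. ∎

**Proof of Proposition 6.** Let $\psi(s)=(s-\eta/2)_+^2/\eta$, and define
$$H=\|\cdot\|\oplus(\psi\circ N_s).$$
This function is nonnegative and $1$-Lipschitz. Since $\psi(0)=0$ and $\psi(s)\ge s-\eta$, it satisfies $\|x\|-\eta\le H(x)\le\|x\|$.

We have $\psi(s)>s$ for $s>2\eta$. So the infimum of $\|x-z\|+\psi(N_s(z))$ may be restricted to $N_s(z)\le2\eta$, because $z=0$ does better than any other point outside this set. Using $z\pm y$ as competitors at $x\pm y$ gives
$$\Delta H(x,y)\le\sup_{N_s(z)\le2\eta}\Delta(\psi\circ N_s)(z,y).$$

The derivative $\psi'$ is $(2/\eta)$-Lipschitz, so
$$\Delta(\psi\circ N_s)(z,y)\le\psi'(N_s(z))\,\Delta N_s(z,y)+N_s(y)^2/\eta.$$
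Moreover, $\psi'$ vanishes on $[0,\eta/2]$ and is at most $3$ on $[0,2\eta]$. Put $\sigma=2N_s(y)/\eta$. When $N_s(z)\ge\eta/2$, convexity of $\rho$ gives
$$\Delta N_s(z,y)\le N_s(z)\,\rho\big(N_s(y)/N_s(z)\big)\le\tfrac\eta2\rho(\sigma).$$
Hence $\Delta H(x,y)\le\frac32\eta\rho(\sigma)+\frac14\eta\sigma^2$. The Lipschitz bound also gives $\Delta H(x,y)\le\|y\|\le\frac12\eta\sigma$.

Use the first estimate when $\sigma\le1$ and the second when $\sigma\ge1$. By (1), in both cases
$$\Delta H(x,y)\le3\eta\rho(\sigma)\le3\eta\rho(2K\|y\|/\eta).$$

To obtain invariance, define
$$H_\eta(x)=\inf\Big\{\sum_j\theta_jH(U_jx_j):\ U_j\in G,\ \theta_j\ge0,\ \sum_j\theta_j=1,\ \sum_j\theta_jx_j=x\Big\},$$
with finite sums. This function is convex, nonnegative and $G$-invariant. It lies between $\|x\|-\eta$ and $\|x\|$. Replacing every $x_j$ by $x_j\pm y$ shows that it inherits the bound on $\Delta H$. ∎

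**Proof of Propositions 5 and 7.** Fix $R>0$, and define an adapted sequence starting from $z_0=0$. If $\|z_{k-1}+d_k\|<R$, put $z_k=z_{k-1}+d_k$. Otherwise put $z_k=0$ and call $k$ a *reset*. Thus $z_k$ is the displacement of $M$ since the last reset, or since time $0$. Let $L_R$ be the number of resets. Then
$$J_{2R}(M)\le L_R\le J_R(M). \tag{6}$$
For the right inequality, note that $M$ moves by at least $R$ between consecutive resets, and between time $0$ and the first reset. For the left inequality, note that if $(s,t]$ contains no reset, then $\|M_t-M_s\|=\|z_t-z_s\|<2R$.

Let $\varphi$ be any real function on $(R+1)B$. Conditional symmetry and telescoping give
$$\begin{aligned}\mathbb E\sum_k\Delta\varphi(z_{k-1},d_k)&=\mathbb E\sum_k\big[\varphi(z_{k-1}+d_k)-\varphi(z_{k-1})\big]\\&=\mathbb E\Big[\varphi(z_n)-\varphi(0)+\sum_{k\text{ reset}}\big(\varphi(z_{k-1}+d_k)-\varphi(0)\big)\Big].\end{aligned} \tag{7}$$

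Take $R=4$ and $\varphi=g$. The left side of (7) is at least $\mathbb E\sum a(d_k)$, and the right side is at most $1+\mathbb EL_4$. With (6), this proves Proposition 5.

Take $R=1$ and $\varphi=h$. The left side of (7) is at most $\mathbb E\sum b(d_k)$, and the right side is at least $\mathbb EL_1$. With (6), this proves Proposition 7. ∎

## Appendix D. Proofs for Section 6

**Proof of Proposition 8.**

*Step 1: the chain.* For each $i$ and each sign, introduce two labelled directed edges:

- a splitting edge from $x_i$ to $x_i\pm y_i$, of weight $\lambda_i/2$;
- a merging edge from $x_i\pm y_i$ to $x_i$, of weight $\kappa_i/2$.

Discard edges of weight zero. Write $e^-,e^+\in B$ for the initial and final points of an edge $e$, and $w(e)$ for its weight.

Regard $e$ as joining the orbit of $e^-$ to the orbit of $e^+$. This gives a finite directed multigraph, possibly with loops. Balance says exactly that each vertex $v$ has equal incoming and outgoing weight. Call this common value $w(v)$.

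Give a directed path $e_1,\dots,e_n$, with vertices $v_0,\dots,v_n$, the probability
$$\frac1W\cdot\frac{w(e_1)\cdots w(e_n)}{w(v_1)\cdots w(v_{n-1})}.$$
Summing out edges from either end shows that this is a probability law with three properties:

1. Each $e_k$ has law $w/W$.
2. For $k>1$, given $e_1,\dots,e_{k-1}$, the edge $e_k$ is drawn from the edges leaving $v_{k-1}$ in proportion to weight.
3. For $k<n$, given $e_{k+1},\dots,e_n$, the edge $e_k$ is drawn from the edges entering $v_k$ in proportion to weight.

*Step 2: lifting the chain to $B$.* Choose a point $p_v$ in each orbit $v$. For each endpoint $x$ of an edge, choose $T_x\in G$ with $T_xp_v=x$, where $v$ is the orbit of $x$. Define
$$U_0=I,\qquad U_k=U_{k-1}T_{e_k^-}^{-1}T_{e_k^+},\qquad Z_k=U_kp_{v_k}\in B.$$
The isometry $U_{k-1}T_{e_k^-}^{-1}=U_kT_{e_k^+}^{-1}$ sends $e_k^-$ to $Z_{k-1}$ and $e_k^+$ to $Z_k$. Therefore
$$Z_k-Z_{k-1}=\begin{cases}\pm U_{k-1}T_{x_i}^{-1}y_i&\text{if $e_k$ is the splitting edge }(i,\pm),\\[2pt] \mp U_kT_{x_i}^{-1}y_i&\text{if $e_k$ is the merging edge }(i,\pm).\end{cases} \tag{8}$$
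Let $M_k$ be the sum of the splitting increments up to time $k$, and $Q_k$ the sum of the merging increments. Then
$$M_k+Q_k=Z_k-Z_0. \tag{9}$$

*Step 3: the forward martingale.* The operator $U_{k-1}$ is a function of $e_1,\dots,e_{k-1}$. The two splitting edges with index $i$ leave the same vertex and have the same weight. By properties 1 and 2 and by (8), $M$ is a symmetric martingale for the filtration $\sigma(e_1,\dots,e_k)$. Since $a$ is $G$-invariant and $a(0)=0$, each step has expected $a$-cost $W^{-1}\sum\lambda_ia(y_i)$.

*Step 4: the backward martingale.* Put
$$M'_j=U_n^{-1}(Q_{n-j}-Q_n),\qquad0\le j\le n.$$
Let $k=n-j+1$. By (8), the increment $M'_j-M'_{j-1}$ equals $\pm U_n^{-1}U_kT_{x_i}^{-1}y_i$ if $e_k$ is the merging edge $(i,\pm)$. It equals $0$ if $e_k$ is a splitting edge.

The operator $U_n^{-1}U_k$ is a function of $e_{k+1},\dots,e_n$ alone. The two merging edges with index $i$ enter the same vertex and have the same weight. By properties 1 and 3, $M'$ is a symmetric martingale for the filtration $\sigma(e_{n-j+1},\dots,e_n)$. Each step has expected $b$-cost $W^{-1}\sum\kappa_ib(y_i)$.

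*Step 5: comparing jump counts.* By (9), for all $s<t$,
$$\|Q_t-Q_s\|\ge\|M_t-M_s\|-\|Z_t-Z_s\|\ge\|M_t-M_s\|-2.$$
So $J_4(M)\le J_2(Q)$ on every path. The sequence $M'$ is obtained from $Q$ by time reversal, a translation and an isometry. Hence $J_2(Q)=J_2(M')$. ∎

## Appendix E. Proofs for Section 7

**Proof of Proposition 9.** By Proposition 6 and (4), there are $S,c_0>0$ such that, for all $x,y\in X$,
$$0\le\Delta H_\eta(x,y)\le S\|y\|^p,\qquad\Delta V(x,y)\ge c_0\|y\|^q.$$
Write $F_{n+1}=H_\eta+tI_n$, where
$$I_n(x)=\inf_{w\in X}\{V(x-rw)+rF_n(w)\}.$$
By induction, $F_n$ is even, $F_n(0)=0$, and $H_\eta\le F_n\le H_\eta+tV$. Since $V\le\eta$ on $B$, every $F_n$ satisfies (F3).

*Convergence.* At each $x\in B$, the function $V$ has a subgradient of norm at most $\eta$. Hence
$$V(x-rw)+rF_n(w)\ge V(x)+r\big((1-\eta)\|w\|-\eta\big).$$
When $\|w\|\ge1$, this exceeds $V(x)$, which is the value at $w=0$. So for $x\in B$ the infimum may be taken over $w\in B$. It follows that
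$$\sup_B|F_{n+2}-F_{n+1}|\le tr\,\sup_B|F_{n+1}-F_n|,$$
and $tr<1$.

*Smoothness.* We claim that $\Delta F_n(x,y)\le2S\|y\|^p$ on $X\times X$. This holds for $n=0$. If it holds for $n$, using $w\pm y/r$ as competitors at $x\pm y$ gives $\Delta I_n(x,y)\le2Sr^{1-p}\|y\|^p$. Since $tr^{1-p}=\frac12$, the claim holds for $n+1$.

*Convexity.* Put $c=2^{1-q}tc_0$. The choice of $r$ gives $cr^{1-q}=c_0$. We claim that, on admissible pairs,
$$\Delta F_n(x,y)\ge c\big(\|y\|^q-(tr)^n\big). \tag{10}$$
For $n=0$ this holds because $H_\eta$ is convex and $\|y\|\le1$.

Assume (10) for $n$, and let $(x,y)$ be admissible. Take competitors $w_\pm\in B$ for $I_n(x\pm y)$, and write $w_\pm=w\pm v$. Then $(w,v)$ is admissible. The average of the two objective values exceeds the objective value for $I_n(x)$ at $w$ by
$$\begin{aligned}\Delta V(x-rw,y-rv)+r\,\Delta F_n(w,v)&\ge c_0\|y-rv\|^q+c_0\|rv\|^q-rc(tr)^n\\&\ge2^{1-q}c_0\|y\|^q-rc(tr)^n.\end{aligned}$$
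Taking the infimum over $w_\pm$ gives the same lower bound for $\Delta I_n(x,y)$. Multiplying by $t$ and adding $\Delta H_\eta\ge0$ proves (10) for $n+1$.

Letting $n\to\infty$ gives (F1) with $\alpha(s)=cs^q$ and (F2) with $\beta(s)=2Ss^p$. ∎
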